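# Optimal Convergence Rates of Compositional Classification with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shi and Zhou proved that binary classification with a compositional class probability and Tsybakov noise exponent $s$ has minimax rate $n^{-(1+s)/(2+s+\rho)}$, where $\rho$ does not involve the input dimension $d$. We determine how far this extends to $M$ classes, each with a compositional probability. For Hölder exponent $\beta\le1$ and every $M\ge2$, the minimax excess 0-1 risk is, up to constants,
$$\min\Big\{\big(M^{\theta}/n\big)^{\frac{1+s}{2+s+\rho}},\ n^{-\frac{1+s}{2+s+d/\gamma-\theta}}\Big\},\qquad \theta=\frac{d-d_*}{d-d_*+\gamma},$$
provided the composition can read all its inputs. Here $d_*$ is the number of arguments of each component function, and $\gamma$ is the Hölder exponent of the composition. Thus many classes restore the curse of dimensionality. For $\beta>1$ and sufficiently deep and wide compositions, the first term remains exact in a polynomial range of $M$. If $\beta\ge1+1/d$ and $M$ is large, the exact rate is $(\log n/n)^{(1+s)/(2+s+d^2/(d+1))}$, which depends on neither $\beta$ nor $d_*$.

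## 1 Introduction

This paper concerns multiclass classification on $[0,1]^d$ when the number of classes may grow with the sample size.

We begin with the setting. Let $(X,Y)$ have law $P$ on $[0,1]^d\times[M]$, where $[M]=\{1,\dots,M\}$. The conditional class probability (CCP) functions are $\eta_k(x)=P(Y=k\mid X=x)$. Write $\eta_*(x)$ for the largest of them, and $\Delta(x)$ for the largest minus the second largest. A classifier $f:[0,1]^d\to[M]$ has excess 0-1 risk
$$\mathcal E_P(f)=\int\big(\eta_*(x)-\eta_{f(x)}(x)\big)\,dP_X(x).$$

We make two assumptions. First, each $\eta_k$ agrees $P_X$-almost surely with a member of the space $\mathcal G=\mathcal G_d^{\mathbf{CHOM}}(q,K,d_\star,d_*,\beta,r)$ of [12, 13], and we identify it with that member. This space consists of compositions of $q+1$ layers of width $K$. Each component is a Hölder-$\beta$ function of $d_*$ variables or a maximum of at most $d_\star$ variables (see Appendix A). Second, the multiclass Tsybakov noise condition holds (cf. [9]):
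$$P_X(\Delta\le t)\le\alpha t^s\qquad\text{for }0<t\le\tau.\tag{1}$$
Let $\mathcal P_M$ be the set of such $P$. We study the minimax risk
$$\mathfrak R_n(M)=\inf_{\hat f_n}\sup_{P\in\mathcal P_M}\mathbb E\,\mathcal E_P(\hat f_n),$$
where $\hat f_n$ is based on $n$ independent observations. The answers involve the exponents
$$\gamma=(1\wedge\beta)^{q+1},\qquad \rho=\frac{d_*}{\beta(1\wedge\beta)^q},\qquad \kappa=\frac{d-d_*}{\gamma},\qquad \theta=\frac{\kappa}{\kappa+1}.$$

The closest earlier work is that of Zhang, Shi and Zhou [13]. They show that the binary rate is $n^{-(1+s)/(2+s+\rho)}$, and that ReLU networks trained with the hinge loss attain it up to logarithms. They propose multiclass rates and lower bounds as future work. Bos and Schmidt-Hieber [3] bound the truncated Kullback–Leibler risk of multiclass ReLU networks for Hölder CCP functions. Their bound is polynomial in $M$, and they remark that compositional assumptions can be incorporated. They do not show that any dependence on $M$ is necessary.

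For the 0-1 risk, one might expect the number of classes to be almost free. Puchkin and Spokoiny [9] obtain only a power of $\log M$ for nearest neighbors, assuming Hölder continuous CCP functions and a density bounded below. The dependence on $M$ has also been studied in parametric models [1], and in distribution-free learning through combinatorial dimensions [4, 8]. Those dimensions are infinite for the Bayes classifiers of our model. We know of no earlier lower bound for the compositional model that grows with $M$.

Our contributions are as follows.

- We show that the binary rate holds on $\mathcal P_M$ only if $M$ stays bounded. In a polynomial range of $M$, the effective sample size is exactly $n/M^\theta$, for every $\beta>0$ (Theorems 2 and 4). The exponent $\theta$ depends on $d$.
- For $\beta\le1$ we determine $\mathfrak R_n(M)$ up to constants for all $M$. For $\beta\ge1+1/d$ we determine it, including its logarithmic factor, for all $M$ above a sublinear power of $n$ (Theorems 2 and 5).
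- We identify the source of the loss. It disappears if $\eta_*$ is bounded below. For $\beta\le1$ it also disappears if the classes share their hidden layers, up to a logarithm when $\beta=1$ (Theorem 3).

Section 2 gives an oracle inequality. Sections 3 and 4 state the upper and lower bounds, and Section 5 lists what remains open. Appendix A contains the definitions and Appendix B the proofs.

### 1.1 Conventions and Notations

Throughout, $2\le d_*<d$, $d_*\le K$, $q\ge1$, $0\le s<\infty$ and $\alpha,\tau>0$. As in [13], we require $\alpha\ge1$ if $\tau\ge1$, since otherwise (1) cannot hold.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the fixed parameters. They never depend on $n$, $M$ or $P$. Rate statements hold for $n\ge n_0$, where $n_0$ is such a constant. Distances and diameters use the maximum norm $\|\cdot\|$. We write $\mathrm{cl}(t)=0\vee(t\wedge1)$, and $\#A$ for the cardinality of $A$.

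## 2 An Oracle Inequality for Small Class Probabilities

For a Borel set $E$, put $\mathcal E_E(f)=\int_E(\eta_*-\eta_f)\,dP_X$, where $\eta_f(x)=\eta_{f(x)}(x)$.

**Theorem 1.** *Let $0<\varepsilon\le p$, and suppose that $\eta_*\le p$ almost surely on $E$. Let $\hat f$ minimize $\sum_{i=1}^n\mathbf 1\{X_i\in E,\ f(X_i)\ne Y_i\}$ over a finite family $\mathcal F$. Then*
$$\mathbb E\,\mathcal E_E(\hat f)\le2\min_{f\in\mathcal F}\mathcal E_E(f)+\varepsilon P_X(E\cap\{\Delta\le\varepsilon\})+\frac{8p\log\#\mathcal F}{n\varepsilon}.$$

The proof, in Appendix B.1, is a standard variance argument (cf. [7] and [13, Theorem 1]). What matters here is the factor $p$: comparisons between unlikely labels have small variance. To exploit it, we divide the input space according to the size of $\eta_*$ and minimize separately on each part.

## 3 Generalization Upper Bounds

No assumption on $P_X$ beyond (1) is made in this section. Put $\rho_\infty=d^2/(d+1)$.

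**Theorem 2.**

*(a) Let $\beta>0$. Fix $\xi\in(0,\kappa]$ with $\xi<(\kappa+1)/(1\vee\beta)$. For $2\le M\le n^{\xi/(2+s+\rho+\xi\theta)}$,*
$$\mathfrak R_n(M)\lesssim(M^\theta/n)^{\frac{1+s}{2+s+\rho}}.$$

*(b) If $\beta\le1$, then $\mathfrak R_n(M)\lesssim n^{-\frac{1+s}{2+s+\rho+\kappa\theta}}$ for every $M$.*

*(c) If $\beta\ge1+1/d$, then $\mathfrak R_n(M)\lesssim(\log n/n)^{\frac{1+s}{2+s+\rho_\infty}}$ for every $M$.*

The proof is in Appendix B.2. Covering each CCP function separately, as in the binary argument of [13], would give $M$ in place of $M^\theta$. Our estimator uses half of the sample to find the local size of $\eta_*$ and a short list of plausible labels. Reduction to short lists is familiar from multiclass PAC learning [4]. We avoid a logarithm in (b) by describing each CCP function only where its class wins.

The next theorem gives two situations in which $M$ does not matter.

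**Theorem 3.** *On each of the following subsets of $\mathcal P_M$, the minimax risk is $\lesssim n^{-(1+s)/(2+s+\rho)}$, uniformly in $M$.*

*(a) The distributions with $\eta_*\ge p_0$ almost surely, for a fixed $p_0>0$.*

*(b) For $\beta<1$, the distributions whose CCP functions have common layers $h_0,\dots,h_{q-1}$, followed by class-specific Hölder nodes.*

*For $\beta=1$, part (b) holds with $n$ replaced by $n/\log n$.*

The proof is in Appendix B.3.

## 4 Minimax Lower Rates

A lower bound involving $d$ requires compositions that can use all $d$ inputs. We assume
$$\begin{cases}\lceil d/d_*\rceil\le K\wedge d_*^{\,q},&\text{if }\beta\le1,\\ d_\star\ge2,\quad K\ge5d,\quad q\ge6+\log_2d,&\text{if }\beta>1.\end{cases}\tag{2}$$
The first line says that a tree of Hölder nodes can read every coordinate. As in [13, Theorem 5], we also need a sufficiently large radius, $r\ge r_0(d,\beta)$. Put
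$$M_n=n^{\kappa/(2+s+\rho+\kappa\theta)}.$$

**Theorem 4.** *Assume (2) and $r\ge r_0$. For every $\beta>0$ and $M\ge2$,*
$$\mathfrak R_n(M)\gtrsim\Big(\frac{(M\wedge M_n)^\theta}{n}\Big)^{\frac{1+s}{2+s+\rho}}.$$

**Theorem 5.** *Assume (2), $r\ge r_0$ and $\beta>1$. For $M\ge n^{d/(2+s+\rho_\infty)}$,*
$$\mathfrak R_n(M)\gtrsim\Big(\frac{\log n}{n}\Big)^{\frac{1+s}{2+s+\rho_\infty}}.$$

The proofs are in Appendix B.4. The distributions used there have marginal density at most $2$, and their CCP functions form a probability vector at every point. If $s=0$ and $\alpha\ge1$, the marginal can be taken uniform. For $\beta\le1$ no maximum nodes are used.

For $\beta\le1$ we may take $\xi=\kappa$ in Theorem 2(a). Theorems 2 and 4 then give
$$\mathfrak R_n(M)\asymp\Big(\frac{(M\wedge M_n)^\theta}{n}\Big)^{\frac{1+s}{2+s+\rho}}\qquad\text{for all }M\ge2.\tag{3}$$
Once $M\ge M_n$, the binary exponent $\rho$ is replaced by $\rho+\kappa\theta=d/\gamma-\theta$. For an arbitrary Hölder-$\gamma$ CCP function the exponent is $d/\gamma$ [2]. The compositional assumption therefore lowers it by less than one, however large $d$ is.

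For example, take $s=0$ and $\eta_k=F_k(G_k(x_1,x_2),G'_k(x_3,x_4))$ with Lipschitz components. Then (3) becomes
$$\min\{M^{1/6}n^{-1/4},\ n^{-3/16}\}.$$

For $\beta>1$, formula (3) holds in the range of Theorem 2(a). For $\beta\ge1+1/d$, Theorems 2(c) and 5 match. Since $\rho_\infty>d-1$, the problem is then harder than binary Lipschitz classification in dimension $d-1$, however smooth the Hölder nodes are. Both thresholds on $M$ are $o(n)$.

The value of $\theta$ has a short informal explanation. A CCP function needs a distance of order $p^{1/\gamma}$ to fall from height $p$ to zero. It can carry $\varepsilon^{-\rho}$ bits, at accuracy $\varepsilon$, along a $d_*$-dimensional slab of that thickness. There are $p^{-\kappa}$ such slabs, and each has room for $1/p$ classes. Hence $M\asymp p^{-\kappa-1}$ classes can all be fully used. The factor $p$ in Theorem 1 makes the total cost $pM\varepsilon^{-\rho}\asymp M^\theta\varepsilon^{-\rho}$.

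## 5 Conclusion and Future Work

The dimension-free rate of [13] does not extend uniformly in the number of classes, for neural networks or for any other estimator. We have found the exact loss for all $M$ when $\beta\le1$.

For $\beta>1$ our bounds do not determine the rate between the ranges of Theorems 2(a) and 5. For $1<\beta<1+1/d$ they also leave the case of large $M$ open. Finally, our estimators minimize over finite families. It remains open whether a single ReLU network trained with a convex loss attains the factor $M^\theta$.

## Appendix A. Detailed Definition of the Compositional Space

The Hölder-$\beta$ norm of $\varphi:[0,1]^{d_*}\to\mathbb R$ is
$$\max_{|\mathbf m|<\beta}\sup|D^{\mathbf m}\varphi|+\max_{|\mathbf m|=\lceil\beta\rceil-1}\ \sup_{y\ne y'}\frac{|D^{\mathbf m}\varphi(y)-D^{\mathbf m}\varphi(y')|}{\|y-y'\|_2^{\beta+1-\lceil\beta\rceil}}.$$
A *Hölder node* is a map $y\mapsto\varphi(y_I)$, where $\#I=d_*$ and $\varphi$ has norm at most $r$. A *maximum node* is a map $y\mapsto\max_{i\in I}y_i$, where $1\le\#I\le d_\star$.

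The space $\mathcal G$ consists of all $h_q\circ\dots\circ h_0$ such that
$$h_0:[0,1]^d\to[0,1]^K,\qquad h_i:[0,1]^K\to[0,1]^K\ \ (0<i<q),\qquad h_q:[0,1]^K\to\mathbb R,$$
and every component of every $h_i$ is a node. The *wiring* is the list of the types and index sets of the nodes. We write $H_i=h_{i-1}\circ\dots\circ h_0$, with $H_0$ the identity.

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 1

Let $f^*$ be a Bayes classifier. Put $A=\varepsilon P_X(E\cap\{\Delta\le\varepsilon\})$ and
$$\Gamma_f=\mathbf 1_E(X)\big(\mathbf 1\{Y=f^*(X)\}-\mathbf 1\{Y=f(X)\}\big).$$
Then $\mathbb E\Gamma_f=\mathcal E_E(f)$ and
$$\mathbb E\Gamma_f^2\le2p\,P_X(E\cap\{f\ne f^*\})\le\frac{2p}{\varepsilon}\big(A+\mathcal E_E(f)\big).$$
Take $\lambda=\varepsilon/(4p)$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,
$$\mathbb Ee^{-\lambda\Gamma_f}\le\exp\big(-\lambda(\mathcal E_E(f)-A)/2\big).$$
Let $\bar\Gamma_f$ be the sample mean, and put $Z_f=(\mathcal E_E(f)-A)/2-\bar\Gamma_f$. Then $\mathbb Ee^{n\lambda Z_f}\le1$, so Jensen's inequality gives $\mathbb E\max_fZ_f\le\log\#\mathcal F/(n\lambda)$. For every $f_0\in\mathcal F$,
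$$\mathcal E_E(\hat f)=A+2Z_{\hat f}+2\bar\Gamma_{\hat f}\le A+2\max_fZ_f+2\bar\Gamma_{f_0}.$$
Taking expectations proves the theorem. ∎

### B.2 Proof of Theorem 2

Put $b=1\wedge\beta$. Every layer satisfies $\|h_i(y)-h_i(y')\|\le C\|y-y'\|^b$. Hence, for a constant $L\ge1$,
$$\|H_i(x)-H_i(x')\|\le L\|x-x'\|^{b^i}\qquad(0\le i\le q+1).\tag{B.1}$$
Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. On each of them, a member of $\mathcal G$ oscillates by at most $\omega_j:=L2^{-\gamma j}$.

Fix $\varepsilon\in(0,1]$. The first lemma builds minorants that are accurate on a prescribed small set. It applies the coding of Kolmogorov and Tikhomirov [6] only to the arguments that the nodes receive from that set.

**Lemma B.1.** *For $0<\ell\le1$ and $a\in\mathbb N$ there is a finite family $\mathcal S(\ell,a)$ of functions with the following properties.*

*(i) Let $f\in\mathcal G$, and let $A\subset[0,1]^d$ have at most $a$ points and diameter at most $\ell$. Then some $g\in\mathcal S(\ell,a)$ satisfies $g\le f$ everywhere and $g\ge f-\varepsilon$ on $A$.*

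*(ii) For every $\nu\in(0,1]$,*
$$\log\#\mathcal S(\ell,a)\le C_\nu\big[a^{1-\nu}(1+\ell^{d_*}\varepsilon^{-\rho})^\nu+\log(2/\varepsilon)\big].$$

*Proof.* Fix a representation of each $f\in\mathcal G$. Let $\delta_i=(\varepsilon/C_1)^{b^{i-q}}$, where $C_1\ge1$ will be chosen below. Let $t_i\ge0$ be the least integer with $2^{-\beta t_i}\le\delta_i$.

We attach a code to each pair $(f,A)$ as in (i). The code contains the wiring. For a Hölder node $\varphi$ in layer $i$, let $A_\varphi\subset[0,1]^{d_*}$ be the set of its arguments as $x$ ranges over $A$. For each $t\le t_i$, the code lists the dyadic cubes $U$ of side $2^{-t}$ that meet $A_\varphi$. With each such $U$, of center $y_U$, it records the integers
$$\big\lfloor2^{t(\beta-|\mathbf m|)}D^{\mathbf m}\varphi(y_U)\big\rfloor,\qquad|\mathbf m|<\beta.$$

By Taylor's formula, the record at $U$ determines $D^{\mathbf m}\varphi$ throughout $U$ up to $C2^{-t(\beta-|\mathbf m|)}$. It therefore leaves boundedly many possibilities for the listed children of $U$ and their records. The root also has boundedly many possible records. So there are at most $C^N$ recorded trees with at most $N$ cubes.

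By (B.1), the number of listed cubes at level $t$ is at most
$$a\wedge C\big(1+(2^t\ell^{b^i})^{d_*}\big)\le C+Ca^{1-\nu}(2^t\ell^{b^i})^{\nu d_*}.$$
Moreover, $t_i+1\lesssim\log(2/\varepsilon)$ and
$$(2^{t_i}\ell^{b^i})^{d_*}\lesssim(\ell^{d_*}\varepsilon^{-\rho})^{b^i}\le1+\ell^{d_*}\varepsilon^{-\rho}.$$
Summing over $t$ and over the nodes bounds the logarithm of the number of codes as in (ii).

Suppose that $(f,A)$ and $(f',A')$ have the same code. For $x\in A$, put $e_i=\|H_i(x)-H_i'(x)\|$. Under $f$, each Hölder node in layer $i$ receives an argument lying in a listed cube of level $t_i$. Thus $\|h_i(H_i(x))-h_i'(H_i(x))\|\le C\delta_i$, and
$$e_{i+1}\le C\delta_i+Ce_i^b.$$
Since $e_0=0$ and $\delta_i^b=\delta_{i+1}$, we obtain $|f(x)-f'(x)|\le C\delta_q$, with $C$ independent of $C_1$. Choose $C_1$ so that this is at most $\varepsilon$.

For each code, put into $\mathcal S(\ell,a)$ the pointwise infimum of all functions occurring with that code. This gives (i). ∎

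Let $J_0\ge0$ be the least integer with $\omega_{J_0}\le\varepsilon$. We call the cubes of $\mathcal Q_{J_0}$ *cells*. There are $V\asymp\varepsilon^{-d/\gamma}$ of them.

**Lemma B.2.** *Let $j\le J_0$, $Q\in\mathcal Q_j$ and $\Lambda\subset[M]$, with $1\le\#\Lambda\le N$. There is a family $\mathcal F(Q,\Lambda)$ of maps $Q\to\Lambda$ such that, for any $\eta_1,\dots,\eta_M\in\mathcal G$, some member $f$ satisfies $\eta_f\ge\max_{k\in\Lambda}\eta_k-3\varepsilon$ on $Q$. Moreover, for every $\nu\in(0,1]$,*
$$\log\#\mathcal F(Q,\Lambda)\le C_\nu N\Big[\big(1+2^{-jd}V/N\big)^{1-\nu}\big(1+2^{-jd_*}\varepsilon^{-\rho}\big)^\nu+\log(2/\varepsilon)\Big].$$

*Proof.* Let $a=\lceil2^{-jd}V/N\rceil$ and $\mathcal S=\mathcal S(2^{-j},a)$. Consider nonempty sequences of at most $2N$ pairs $(k_i,g_i)\in\Lambda\times\mathcal S$ with $k_1\le k_2\le\cdots$. There are at most $2^{3N}(\#\mathcal S)^{2N}$ of them. Each defines a classifier: on the cell with center $x$, output $k_i$ for the first index $i$ that maximizes $g_i(x)$. Lemma B.1(ii) gives the bound on the size of this family.

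Given $\eta_1,\dots,\eta_M$, group the cell centers in $Q$ by their best label in $\Lambda$. Cut the groups into at most $2N$ sets $A_i$, each with at most $a$ points. Let $k_i$ be the label of $A_i$, and choose $g_i$ by applying Lemma B.1(i) to $(\eta_{k_i},A_i)$. If $x\in A_{i_0}$ and the classifier selects $i$, then
$$\eta_{k_i}(x)\ge g_i(x)\ge g_{i_0}(x)\ge\max_{k\in\Lambda}\eta_k(x)-\varepsilon.$$
Passing from the center to the whole cell costs at most $2\varepsilon$. ∎

**Lemma B.3.** *Let $1/n\le\varepsilon\le p\le1$, and let $J\ge0$ be the least integer with $\omega_J\le p$. Put $\nu_0=1/(2\kappa+2)$ and*
$$G_j=\min_{\nu\in\{\nu_0,1\}}\big(2^{jd}+\omega_jV\big)^{1-\nu}\big(2^{jd}+2^{j(d-d_*)}\varepsilon^{-\rho}\big)^\nu.$$
*Then*
$$\mathfrak R_n(M)\lesssim\varepsilon^{1+s}+\frac1{n\varepsilon}\Big[\sum_{j=0}^JG_j+p^{-d/\gamma}\log n+p\min\{M\varepsilon^{-\rho},V\log n\}\Big].\tag{B.2}$$

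*Proof.* Write $\omega=\omega_J$. Then $p/2\le\omega\le p$, $J\le J_0$ and $2^{Jd}\asymp p^{-d/\gamma}$. Split the sample into two parts of size $n'=\lfloor n/2\rfloor$. Steps 1 and 2 use only the first part.

*Step 1: local frequencies.* Call a dyadic cube *occupied* if it contains at least $n_1=\lceil8\omega^{-1}\log n\rceil$ sample points. For such a cube $Q$, let $\hat\eta_k(Q)$ be the frequency of label $k$ in $Q$, and let $\bar\eta_k(Q)=P(Y=k\mid X\in Q)$. Let $\Omega$ be the event that
$$\hat\eta_k(Q)\le2\bar\eta_k(Q)+\omega,\qquad\bar\eta_k(Q)\le2\hat\eta_k(Q)+\omega\tag{B.3}$$
for all $k$ and all occupied cubes of level at most $J$.

For $Z\sim\mathrm{Bin}(N,\pi)$, Chernoff's method gives
$$\mathbb P(Z<N\pi/2)\le e^{-N\pi/8},\qquad\mathbb P(Z>2N\pi+t)\le2^{-t}.$$
Fix $Q$, and condition on which $N\ge n_1$ observations fall in it. The second inequality in (B.3) can fail only for the at most $1/\omega$ labels with $\bar\eta_k>\omega$. For each of them it fails with probability at most $1/n$.

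For the first inequality, keep each label with $\bar\eta_k>\omega/8$ as a separate group. Merge the others greedily into groups of mass at most $\omega/4$, all but one of mass above $\omega/8$. There are at most $1+8/\omega$ groups. The frequency of a group exceeds twice its mass plus $\omega/2$ with probability at most $1/n$. If no group does so, the first inequality holds for every label. Hence $\mathbb P(\Omega^c)\lesssim2^{Jd}/(n\omega)$.

Let $D$ be the union of the unoccupied cubes of $\mathcal Q_J$. We predict label $1$ on $D$. For a cube of mass $\pi$,
$$\pi\,\mathbb P(\mathrm{Bin}(n',\pi)<n_1)=\sum_{0\le i<n_1}\frac{i+1}{n'+1}\,\mathbb P(\mathrm{Bin}(n'+1,\pi)=i+1)\le\frac{n_1}{n'}.$$
Therefore
$$\mathbb P(\Omega^c)+\mathbb EP_X(D)\lesssim\frac{p^{-d/\gamma}\log n}{n\varepsilon}.\tag{B.4}$$

*Step 2: levels and lists.* Let $x\notin D$, and let $Q_j(x)\in\mathcal Q_j$ contain $x$. These cubes are occupied for all $j\le J$. Put $x$ in $E_j$ if $j\le J$ is the first level at which
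$$\max_k\hat\eta_k(Q_j(x))\ge11\omega_j.$$
If there is no such level, put $x$ in $E_\infty$. The set $E_0$ is empty because $L\ge1$. For a cube $Q\in\mathcal Q_j$ meeting $E_j$, define $\Lambda(Q)=\{k:\hat\eta_k(Q)\ge\omega_j\}$. Then $1\le\#\Lambda(Q)\le1/\omega_j$.

Assume that $\Omega$ holds, and let $x\in E_j$ and $Q=Q_j(x)$. Some label has $\bar\eta_k(Q)\ge5\omega_j$, so $\eta_*(x)\ge4\omega_j$. A Bayes label at $x$ therefore has $\bar\eta_k(Q)\ge3\omega_j$, and by (B.3) it belongs to $\Lambda(Q)$. Since the rule did not stop at level $j-1$, we also have
$$\eta_*(x)\le24\omega_{j-1}\le48\omega_j.$$
In the same way, $\eta_*\le24p$ on $E_\infty$.

*Step 3: candidate classifiers.* On $E_j$ use the product $\mathcal F_j$ of the families $\mathcal F(Q,\Lambda(Q))$, with $N=1/\omega_j$. Lemma B.2 gives
$$\omega_j\log\#\mathcal F_j\lesssim G_j+2^{jd}\log n.$$
On $\Omega$, some $f\in\mathcal F_j$ satisfies $\eta_f\ge\eta_*-3\varepsilon$ on $E_j$. Such an $f$ can be suboptimal only where $\Delta\le3\varepsilon$. Thus
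$$\mathcal E_{E_j}(f)\le3\varepsilon P_X(E_j\cap\{\Delta\le3\varepsilon\}).\tag{B.5}$$

On $E_\infty$ there are two cases. If $M\varepsilon^{-\rho}\le V\log n$, use $\mathcal F([0,1]^d,[M])$. Its logarithmic size is $O(M\varepsilon^{-\rho})$, and (B.5) holds again.

Otherwise, use all maps that are constant on cells and take values among $Y_1,\dots,Y_{n'}$. The logarithmic size is at most $V\log n$. The map that uses the best label at each cell center satisfies (B.5). Replace each unobserved label $k$ in this map by $Y_1$. The replacement costs at most $\pi_k=P(Y=k)$ and occurs with probability $(1-\pi_k)^{n'}$. At most $V$ labels are involved, so the expected total cost is at most $V/n'$. Since $p\ge\varepsilon$, the last term of (B.2) absorbs it.

*Step 4: minimization.* On each region, minimize the empirical 0-1 risk of the second part of the sample. Condition on the first part and assume $\Omega$. Apply Theorem 1 with the upper bounds on $\eta_*$ from Step 2. The regions are disjoint, so the margin terms and the terms (B.5) sum to at most
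$$C\varepsilon P_X(\Delta\le3\varepsilon)\lesssim\varepsilon^{1+s}.$$
Adding the complexity terms and (B.4) proves (B.2). ∎

**Proof of Theorem 2.** In each case we show that the bracket in (B.2) is $O(n\varepsilon^{2+s})$. The risk is then $O(\varepsilon^{1+s})$. Taking $\nu=1$ always gives
$$\sum_{j\le J}G_j\lesssim p^{-d/\gamma}+p^{-\kappa}\varepsilon^{-\rho}.\tag{B.6}$$

(a) Take $\varepsilon=(M^\theta/n)^{1/(2+s+\rho)}$ and $p=M^{-1/(\kappa+1)}$. The restriction on $M$ gives $M\le\varepsilon^{-\xi}$ and $\varepsilon\le n^{-c}$. Thus $p\ge\varepsilon^{\xi/(\kappa+1)}\ge\varepsilon$. Since $d_*/\gamma=\rho(1\vee\beta)$ and $\xi(1\vee\beta)<\kappa+1$, we have $p^{-d_*/\gamma}\log n\lesssim\varepsilon^{-\rho}$. Also $p^{-\kappa}=pM=M^\theta$. By (B.6), the bracket is $O(M^\theta\varepsilon^{-\rho})=O(n\varepsilon^{2+s})$.

(b) Take $\varepsilon=n^{-1/(2+s+\rho+\kappa\theta)}$, $p_*=\varepsilon^\theta$ and $p=p_*/\log n$. Put $W=\varepsilon^{-\rho-\kappa\theta}=n\varepsilon^{2+s}$. Here $d/\gamma=\rho+\kappa$, so
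$$\omega_jV\asymp W\omega_j/p_*,\qquad2^{j(d-d_*)}\varepsilon^{-\rho}\asymp W(p_*/\omega_j)^\kappa.$$
Since $\theta<1$, we have $p^{-d/\gamma}\log n\lesssim W$. For $j\le J$ it follows that $2^{jd}\lesssim W/\log n\lesssim\omega_jV$. Also $2^{jd_*}\lesssim\varepsilon^{-\rho}$, because $j\le J_0$. The two choices of $\nu$ now give
$$G_j\lesssim W\min\{(p_*/\omega_j)^\kappa,\ (\omega_j/p_*)^{1/2}\}.$$
These bounds decay geometrically on both sides of $\omega_j=p_*$, so their sum is $O(W)$. Finally, $pV\log n\asymp W$.

(c) Here $\gamma=1$. Take $\varepsilon=(\log n/n)^{1/(2+s+\rho_\infty)}$ and $p=\varepsilon^{d/(d+1)}$. Then $p^{-d}=p\varepsilon^{-d}=\varepsilon^{-\rho_\infty}$. The assumption on $\beta$ gives $\varepsilon^{-\rho}\le p^{-d_*}$. By (B.6), the bracket is $O(\varepsilon^{-\rho_\infty}\log n)=O(n\varepsilon^{2+s})$. ∎

### B.3 Proof of Theorem 3

(a) Use the estimator of Lemma B.3 with $p=p_0/25$ and $\varepsilon=n^{-1/(2+s+\rho)}$. On $\Omega$ the set $E_\infty$ is null, so the last term of (B.2) is absent. By (B.6), the remaining bracket is $O(\varepsilon^{-\rho})$.

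(b) Let $\beta\le1$, and write $\eta_k(x)=\varphi_k(H(x)_{I_k})$, where $H$ is the common composition of the hidden layers. Put $\delta=\varepsilon^{1/\beta}$. By [13, Appendix B.4], $\mathcal G$ has uniform $\varepsilon$-nets of logarithmic size $O(\varepsilon^{-\rho})$. Applied with $q-1$ in place of $q$, this gives a $\delta$-net for $H$ of logarithmic size $O(\delta^{-d_*/\beta^q})=O(\varepsilon^{-\rho})$.

Partition $[0,1]^{d_*}$ into $O(\delta^{-d_*})$ cubes $U$ of side at most $\delta$. A *table* gives each pair $(I,U)$ a label and a score. Scores lie in $\varepsilon\mathbb Z\cap[-r-1,r+1]$ or equal $-\infty$. A table and a net element $\tilde H$ define a classifier: among the entries with $\tilde H(x)_I\in U$, output the label with the highest score.

For each $(I,U)$, choose the label that maximizes $\varphi_k$ at the center of $U$ among those with $I_k=I$, and use the rounded maximum as its score. Use the score $-\infty$ if there is no such label. If $\|\tilde H-H\|\le\delta$ everywhere, the resulting classifier $f$ satisfies $\eta_f\ge\eta_*-C\varepsilon$.

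As in Step 3 above, restricting the labels to those seen in the first half of the sample has expected cost $O(\delta^{-d_*}/n)$. For $1/n\le\varepsilon\le1$, Theorem 1 with $p=1$ on the second half bounds the risk by a constant times
$$\varepsilon^{1+s}+\frac{\varepsilon^{-\rho}+\varepsilon^{-d_*/\beta}\log n}{n\varepsilon}.$$
We have $d_*/\beta<\rho$ for $\beta<1$, with equality for $\beta=1$. Optimizing over $\varepsilon$ proves both claims. ∎

### B.4 Proofs of Theorems 4 and 5

We place a small mass on the difficult region, as in [2, 13]. We also let roughness accumulate through the layers, as in [10, 13]. The additional task is to give many classes separate regions on which they win, while every CCP function stays in $\mathcal G$ and their sum stays equal to one.

Let $u$ denote the first $d_*$ coordinates of $x$, and $z$ the last $m$. There are two versions of the construction:

- Version I, for Theorem 4, has $m=d-d_*$.
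- Version II, for Theorem 5, has $m=d$ and $\beta>1$.

Take positive integers $T,S,R$, put $p=1/(4S^m)$, and assume
$$p\le T^{-\gamma},\qquad0<\varepsilon\le\min\{p/4,\ (TS)^{-\gamma},\ R^{-d_*/\rho}\}.\tag{B.7}$$
In Version II, $R=1$ and $T$ is a multiple of $4$.

*The background.* Fix a smooth $w:\mathbb R\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,1]$. For $v\in\mathbb R^m$, define
$$\Phi(v)=\begin{cases}\prod_{i}\mathrm{cl}(3/2-2|v_i|),&\beta\le1,\\ \big(1-\max(0,v_1,\dots,v_m)-\max(0,-v_1,\dots,-v_m)\big)_+,&\beta>1.\end{cases}$$
In both cases,
$$\Phi\ge3/4\ \text{ on }[0,1/4]^m,\qquad\sum_{\mathbf c\in\{0,\dots,T\}^m}\Phi(Tz-\mathbf c)=1\ \text{ on }[0,1]^m.\tag{B.8}$$
For the product, check this one coordinate at a time. The second function is the hat function of the Freudenthal triangulation [5]. Its value at $v-\mathbf c$ is the length of the set $\{t\in[0,1):\lfloor v_i+t\rfloor=c_i\text{ for all }i\}$, which proves the identity.

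*Sites and boxes.* For each $\mathbf c\in\{0,\dots,T-1\}^m$, divide $(\mathbf c+[0,1/4]^m)/T$ into $S^m$ equal cubes, the *sites* of $\mathbf c$. In Version II do this only when $c_1<T/4$. For a site $Z$ with center $\zeta$, put
$$\psi_Z(z)=\min_i\mathrm{cl}\big(2-16TS|z_i-\zeta_i|\big).$$

In Version I, also divide $[0,1/4]^{d_*}$ into $R^{d_*}$ equal cubes $U$. Let $\chi_U$ be rescaled translates of a fixed smooth $[0,1]$-valued bump. Each is supported in the interior of $U$ and equals $1$ on the concentric cube of half the side.

The *boxes* are the sets $U\times Z$ in Version I, and the sites themselves in Version II. We say that such a box lies over $Z$. Its *core* is the concentric box with all sides halved. Boxes have disjoint interiors and lie in $\{x_1\le1/4\}$. The cores have equal volumes, with total at least $8^{-d}/4$.

*The classes.* An *assignment* $\sigma$ gives each box a number in $[2S^m]$. We require that boxes over different sites of the same $\mathbf c$ receive different numbers. If the number $l$ is used over the site $Z$ of $\mathbf c$, put
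$$B_{\mathbf c,l}(x)=g(u)\wedge\psi_Z(z).$$
Here $g=\sum_{U:\,\sigma(U\times Z)=l}\chi_U$ in Version I, and $g=1$ in Version II. For all other pairs $(\mathbf c,l)$, put $B_{\mathbf c,l}=0$. For $\mathbf c\in\{0,\dots,T\}^m$ and $l\in[2S^m]$, define
$$\eta_{\mathbf c,l,\pm}(x)=p\,w(x_1)\Phi(Tz-\mathbf c)\pm\varepsilon B_{\mathbf c,l}(x),\qquad\eta_0(x)=1-w(x_1).\tag{B.9}$$
There are $1+4S^m(T+1)^m$ classes. Any further classes are given probability zero.

By (B.8), the functions in (B.9) sum to one. On a box over a site of $\mathbf c$, all classes indexed by $\mathbf c$ have probability at least $3p/4-\varepsilon\ge p/2$. Their perturbations vanish elsewhere, so all the functions are nonnegative. On the core of such a box with number $l$, the class $(\mathbf c,l,+)$ beats every other class by at least $\varepsilon$.

**Lemma B.4.** *Under (2) and (B.7), all functions in (B.9) belong to $\mathcal G$ for $r\ge r_0(d,\beta)$.*

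*Proof.* The function $\eta_0$ is one smooth node followed by coordinate projections. Consider $\eta_{\mathbf c,l,\pm}$. If its perturbation is zero, replace the quantities that compute the perturbation below by zero. Unused nodes are also set to zero.

*Case $\beta\le1$.* We use the following fact. If $F$ takes values in $[0,1]$ and is $(C/\delta)$-Lipschitz, with $\delta\le1$, then $\delta^\beta F$ has bounded Hölder-$\beta$ norm. This follows from $1\wedge t\le t^\beta$.

Put $p_i=p^{\beta^{i-q}}$ and $\varepsilon_i=\varepsilon^{\beta^{i-q}}$. Each active hidden node in layer $i$ outputs a number
$$y=p_iA+\varepsilon_iB,\qquad A,B\in[0,1],\qquad B>0\Rightarrow A=1.$$
This one number determines both quantities:
$$A=\mathrm{cl}(y/p_i),\qquad B=\mathrm{cl}\big((y-p_i)/\varepsilon_i\big).\tag{B.10}$$

In layer $0$, one node reads $u$ and has $A=w(x_1)$ and $B=g(u)$. Divide the coordinates of $z$ into $\lceil m/d_*\rceil$ blocks $I$ of size at most $d_*$. The node for $I$ has
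$$A=\prod_{i\in I}\mathrm{cl}(3/2-2|Tz_i-c_i|),\qquad B=\min_{i\in I}\mathrm{cl}(2-16TS|z_i-\zeta_i|).$$
In each case $B>0$ implies $A=1$. By (B.7), $p_0\le T^{-\beta}$ and $\varepsilon_0\le(TS)^{-\beta}\wedge R^{-\beta}$. So these $\lceil d/d_*\rceil$ nodes have bounded norms.

By (2), we can join them by a tree of depth $q$ and fan-in at most $d_*$. A node in layer $i\ge1$ decodes its inputs by (B.10) and outputs
$$p_i\prod_jA_j+\varepsilon_i\min_jB_j.$$
This preserves the implication $B>0\Rightarrow A=1$. The node takes values in $[0,1]$ on its whole domain. Its norm is bounded because $p_i=p_{i-1}^\beta$ and $\varepsilon_i=\varepsilon_{i-1}^\beta$. Using the required sign at the root gives (B.9).

*Case $\beta>1$.* Define
$$F_1=0\vee\max_ip(Tz_i-c_i),\qquad F_2=0\vee\max_ip(c_i-Tz_i),$$
$$F_3=(-\varepsilon g(u))\vee\max_{i,\pm}\ \varepsilon\big(\pm16TS(z_i-\zeta_i)-2\big).$$
Since $0\le g\le1$,
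$$\eta_{\mathbf c,l,\pm}=w(x_1)\,(p-F_1-F_2)_+\pm(-F_3)_+.$$

Layer $0$ computes $0$, $w(x_1)$, $-\varepsilon g(u)$ and the $4m$ affine functions above. This takes at most $5d$ nodes, and their norms are bounded by (B.7). Binary maximum nodes then compute $F_1,F_2,F_3$ in at most $2+\log_2d$ layers. Four more layers compute, in order, the affine combinations, their positive parts, the product with $w$, and the final sum. Each operation has at most two arguments. Coordinate projections carry values forward and fill any spare layers.

All intermediate values lie in $[-20,20]$. Store each hidden value $y$ as $1/2+y/80$; this rescaling commutes with maxima. Compose each hidden Hölder node with a fixed smooth map $\mathbb R\to[0,1]$ that is the identity on $[1/4,3/4]$. The layers now have the required ranges, the norms remain bounded, and the output is unchanged. ∎

*The marginal.* Put $\mu=(\alpha\wedge8^{-d-1})\varepsilon^s$. Spread mass $\mu$ uniformly on the cores, and mass $1-\mu$ uniformly on $\{x_1\ge1/2\}$, where $\Delta=1$. The density is at most $2$. Write $P_\sigma$ for the resulting distribution.

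The probability in (1) is zero for $t<\varepsilon$, and at most $\mu\le\alpha t^s$ for $\varepsilon\le t<1$. If $1\le t\le\tau$, then (1) holds because $\alpha\ge1$. Thus $P_\sigma\in\mathcal P_M$ whenever $M\ge1+4S^m(T+1)^m$. If $s=0$ and $\alpha\ge1$, we may use the uniform marginal instead. The next proof covers both choices.

**Lemma B.5.** *Let $\Sigma$ be a set of at least $16$ assignments, any two of which differ on at least one eighth of the boxes. If*
$$32n\varepsilon^{2+s}\le p\log\#\Sigma,\tag{B.11}$$
*then every estimator satisfies $\max_{\sigma\in\Sigma}\mathbb E_\sigma\mathcal E_{P_\sigma}(\hat f_n)\ge\varepsilon\mu/32$.*

*Proof.* At a point of a box, two assignments give different probabilities to at most four classes. These probabilities are at least $p/2$ and differ by at most $\varepsilon$. Outside the boxes the probabilities agree, and the boxes have total mass at most $\varepsilon^s$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
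$$\mathrm{KL}(P_\sigma^{\otimes n}\|P_{\sigma'}^{\otimes n})\le8n\varepsilon^{2+s}/p\le\tfrac14\log\#\Sigma.$$
By Fano's inequality [11], every estimator of $\sigma$ errs with average probability at least $1-\frac14-\frac{\log2}{\log16}=\frac12$.

For distinct $\sigma,\sigma'\in\Sigma$, the Bayes labels differ on cores of total mass at least $\mu/8$. Hence $\mathcal E_{P_\sigma}(f)+\mathcal E_{P_{\sigma'}}(f)\ge\varepsilon\mu/8$ for every $f$. Estimate $\sigma$ by minimizing $\mathcal E_{P_\sigma}(\hat f_n)$ over $\Sigma$. Whenever this estimate is wrong, the true excess risk is at least $\varepsilon\mu/16$. ∎

**Proof of Theorem 4.** We may add classes of probability zero, so it suffices to treat $M\le M_n$. Let $m=d-d_*$.

If $M<5\cdot4^m$, we use [13, Theorems 5 and 6]. For a sufficiently large radius, these give the binary lower bound $cn^{-(1+s)/(2+s+\rho)}$ under (1), without maximum nodes and with density at most $2$. When $s=0$ and $\alpha\ge1$, they give it for the uniform marginal. Increasing the radius by one puts $1-\eta$ in $\mathcal G$ along with $\eta$, which settles this case.

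Otherwise use Version I, with
$$T=\Big\lfloor\Big(\frac{M}{5\cdot4^m}\Big)^{\frac1{m+\gamma}}\Big\rfloor,\quad S=\lceil T^{\gamma/m}\rceil,\quad\varepsilon=c_*\Big(\frac{M^\theta}n\Big)^{\frac1{2+s+\rho}},\quad R=\lfloor\varepsilon^{-\rho/d_*}\rfloor,$$
where $c_*>0$ is a small constant. The number of classes is at most $5\cdot4^mT^{m+\gamma}\le M$. Moreover, $p\le T^{-\gamma}$ and
$$T^m\asymp M^\theta,\qquad p\asymp M^{-1/(\kappa+1)},\qquad(TS)^{-\gamma}\asymp M^{-1/\kappa}.$$
The inequality $M\le M_n$ is equivalent to $\varepsilon\le c_*M^{-1/\kappa}$. So (B.7) holds for small $c_*$.

There are $N=(TS)^mR^{d_*}$ boxes, and $N\ge32$ for small $c_*$. Reserve two numbers for each site, and let every box over it receive either one. These assignments correspond to the binary strings of length $N$. The Varshamov–Gilbert bound [11, Lemma 2.9] gives a set $\Sigma$ of at least $2^{N/8}$ strings with pairwise distances at least $N/8$. Hence
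$$p\log\#\Sigma\gtrsim T^mR^{d_*}\gtrsim M^\theta\varepsilon^{-\rho},$$
with constants independent of $c_*$. On the other hand,
$$n\varepsilon^{2+s}=c_*^{2+s+\rho}M^\theta\varepsilon^{-\rho}.$$
Thus (B.11) holds for small $c_*$, and Lemma B.5 gives $\mathfrak R_n(M)\gtrsim\varepsilon^{1+s}$. ∎

**Proof of Theorem 5.** Use Version II. Let $T$ be the least multiple of $4$ exceeding
$$C_*(n/\log n)^{\frac{d}{(d+1)(2+s+\rho_\infty)}},$$
where $C_*\ge1$ is a large constant. Put $S=\lceil T^{1/d}\rceil$ and $\varepsilon=1/(TS)$. For large $n$, condition (B.7) holds. The number of classes is $O(T^{d+1})=O((n/\log n)^{d/(2+s+\rho_\infty)})$, which is at most $M$ for large $n$.

There are $N=(TS)^d/4$ boxes. For each $\mathbf c$ that has sites, an assignment is an injection from its $S^d$ sites into $[2S^d]$. So there are at least $S^{dN}$ assignments. At most $2^N(2S^d)^{N/8}$ of them lie within distance $N/8$ of a given one. Since $d\ge3$ and $S\ge2$, a maximal $N/8$-separated set $\Sigma$ satisfies
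$$\log\#\Sigma\ge N\big(\tfrac78d\log S-\tfrac98\log2\big)\ge N\log S.$$
Thus $p\log\#\Sigma\gtrsim T^d\log n$, with a constant independent of $C_*$. By the choice of $T$,
$$n\varepsilon^{2+s}\le nT^{-(2+s)(d+1)/d}\le C_*^{-1}T^d\log n.$$
So (B.11) holds for large $C_*$. Finally, $\varepsilon\asymp(\log n/n)^{1/(2+s+\rho_\infty)}$, and Lemma B.5 completes the proof. ∎
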